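\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\bL}{\bm L}
\newcommand{\bM}{\bm M}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bP}{\bm\Pi}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\bn}{\bm\nu}
\newcommand{\one}{\bm 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Sample Complexity of Distributionally Robust Graph Learning from Smooth Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many smooth signals are needed to learn an $m$-node graph when their distribution is uncertain. The covariance of the signals is assumed to agree with the pseudo-inverse of the unknown Laplacian only up to a constant factor. The goal is to find a graph that measures the smoothness of every signal, observed or not, correctly up to a factor $O(\ln m)$. We show that the answer is governed by a graph parameter $\omega$, which we call the resistance width. On the statistical side, $\widetilde O(\omega)$ signals suffice for every connected weighted graph, under a fourth-moment condition. We prove a corresponding local minimax lower bound at every bounded-degree graph, with the width measured at a radius that is smaller by a polylogarithmic factor. In particular, the sample complexity is polylogarithmic for bounded-degree planar graphs, $\widetilde\Theta(m^{1-2/D})$ for grids of dimension $D\ge3$, and $\widetilde\Theta(m)$ for expanders, whereas $O(\ln m)$ signals suffice for all of them under the exact Gaussian model. On the computational side, we give a semidefinite program all of whose feasible points are accurate once $\widetilde O(\omega^2)$ signals are observed. A reduction from sparse principal component analysis shows that this square cannot be improved in polynomial time unless the conjectured threshold for that problem can be beaten. The main tool is a localization theorem, by which two Laplacians can be compared on all vectors by comparing their pseudo-inverses on $\widetilde O(\omega)$-sparse vectors.
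\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A standard way to infer a network from data on its nodes is to look for a graph Laplacian $\bL$ under which the observed signals $\bm x\in\R^m$ have small quadratic form $\bm x^\top\bL\bm x$~\cite{dong,kalofolias,egilmez}. The statistical model behind this approach is that the signals have covariance $\bL^\dagger$. When the model holds exactly, very few signals are needed. The results of Kelner et al.~\cite{kelner}, applied after grounding a node, recover any unweighted graph of bounded degree from $O(\ln m)$ Gaussian signals. Pavez~\cite{pavez}, following Soloff et al.~\cite{soloff}, showed that the maximum likelihood estimator from $n$ signals has normalized Stein loss $O(\sqrt{\ln m/n})$ on any connected graph. Rates in the Frobenius norm are also known~\cite{ying}, and $O(\ln m)$ random measurements approximately preserve all effective resistances~\cite{feng}.

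These guarantees assume that the covariance is specified correctly, which is no longer the case once there is noise, correlated excitation, or nonlinear coupling. Wang, Pun, and So~\cite{wps} therefore proposed to treat graph learning by distributionally robust optimization. Their model hedges against uncertainty in the first two moments, using an ambiguity set that depends on the Laplacian itself, and aims at a graph that also represents unobserved signals well. They bound the out-of-sample risk of a given Laplacian by its worst-case risk, but they do not compare the learned graph with the true one.

The strongest such comparison is in the semidefinite order, since it controls the risk under every test distribution. It does not follow from a small normalized Stein loss or from accurate resistances, both of which can miss a bottleneck in the graph. Jambulapati et al.~\cite{jambulapati} recover a Laplacian in this order from a matrix that approximates it, but that matrix must be given. Spectral sparsification has been applied to estimates that were already computed~\cite{echave}. Starting from samples, the only guarantee we know under constant-factor uncertainty comes from estimating the whole covariance matrix, which takes $\Omega(m)$ signals. This leaves two questions:
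\begin{itemize}
\item Which graphs can be learned from far fewer than $m$ signals when the moments are uncertain, and how many signals does a given graph require?
\item Can such a guarantee be obtained from a convex program, and at what cost in the number of signals?
\end{itemize}

\subsection{Our Contributions}
We answer both questions up to logarithmic factors, in the sense made precise below.

\subsubsection{Modeling}
We carry the Laplacian-dependent constraint of~\cite{wps} from the mean over to the covariance, which may be any matrix between $\bL^\dagger$ and $\kappa\bL^\dagger$. We then introduce the \emph{resistance width} $\omega_{\bL}(t)$. Place the nodes in Euclidean space so that squared distances equal effective resistances. The width is the largest effective rank of a probability distribution on a set of these points with squared diameter at most $t$. It is $O(t)$ for planar graphs of bounded degree and of order $m^{1-2/D}$ for grids of dimension $D\ge3$.

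\subsubsection{Performance Analysis and Lower Bounds}
For every connected weighted graph, a number of signals that is nearly linear in the width yields a Laplacian within a factor $O(\kappa\ln m)$ of the true one (Theorem~\ref{thm:stat}). No bound on the degrees, the weights, or the condition number is needed. Conversely, every bounded-degree graph of large width has nearby graphs with a hidden bottleneck that few signals cannot reveal (Theorem~\ref{thm:lower}). For a fixed degree bound and a fixed, sufficiently large $\kappa$, the local minimax sample complexity $n^*(\bL)$ of \emph{every} such graph therefore satisfies
\[
\frac{c\,\omega_{\bL}(c\kappa)}{\ln^6 m}\le n^*(\bL)\le C\,\omega_{\bL}(C\ln^6m)\,\ln^8m
\]
(Corollary~\ref{cor:main}). For the three-dimensional grid, for instance, distributional robustness raises the number of signals from $O(\ln m)$ to $\widetilde\Theta(m^{1/3})$.

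\subsubsection{Algorithm Design and Analysis}
We construct a semidefinite program (SDP) of polynomial size whose feasible set contains the true Laplacian and only accurate Laplacians, once the number of signals is nearly quadratic in the width (Theorem~\ref{thm:sdp}). Any objective or regularizer may then be optimized over this set. For bounded-degree planar graphs the SDP needs only polylogarithmically many signals. We also reduce sparse principal component analysis (PCA) to the learning problem (Theorem~\ref{thm:hard}). Under the usual hardness conjecture for sparse PCA, the quadratic dependence is optimal for polynomial-time methods. This is the only conditional statement in the paper.

\subsection{Notation}
Let $V=\{1,\dots,m\}$ with $m\ge3$, and let $\bP=\bm I-\one\one^\top/m$. For each pair $e=\{u,v\}$ we fix an orientation and put $\bm b_e=\bm e_u-\bm e_v$. Weights $\bm w\ge\bm0$ define the Laplacian $\bL(\bm w)=\sum_ew_e\bm b_e\bm b_e^\top$, whose edges are the pairs with $w_e>0$. We write $w(F)$ for the weight of a set of pairs and $w(A,B)$ for the weight between disjoint sets $A,B\subseteq V$. The Laplacians of connected graphs form the set $\mathcal L$. For $\bL\in\mathcal L$ and $\bn\perp\one$, put
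\[
\En_{\bL}(\bm f)=\bm f^\top\bL\bm f,\qquad
\|\bn\|^2_{\bL^\dagger}=\bn^\top\bL^\dagger\bn=\sup_{\bm f}\frac{(\bn^\top\bm f)^2}{\En_{\bL}(\bm f)},
\]
where suprema of this kind are over non-constant $\bm f$. The effective resistance of $e$ is $R_{\bL}(e)=\|\bm b_e\|^2_{\bL^\dagger}$. The effective conductance $\cp(A,B)$ of disjoint nonempty sets is the minimum of $\En_{\bL}(\bm f)$ subject to $\bm f=1$ on $A$ and $\bm f=0$ on $B$. It is monotone in both sets, its minimizer takes values in $[0,1]$, and $\cp(\{u\},\{v\})=1/R_{\bL}(u,v)$. The letters $c,C$ denote positive constants that may change from line to line, and $\widetilde O,\widetilde\Theta$ hide powers of $\ln m$. We make no attempt to optimize the exponents of $\kappa$ and $\ln m$.

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model, defines the width, and proves the localization theorem. Section~\ref{sec:alg} analyzes the two estimators, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conc} concludes. Three auxiliary propositions are proved in the appendix.

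\section{Distributionally Robust Graph Learning}\label{sec:model}
\subsection{Problem Formulation}
Fix a constant $\tau\ge3$, on which $c$ and $C$ may depend. For $\bL\in\mathcal L$ and $\kappa\ge1$, the ambiguity set $\mathcal M(\bL,\kappa)$ consists of the distributions on $\R^m$ whose mean $\bm\mu$ and covariance $\bS$ satisfy
\begin{equation}\label{eq:amb}
\bL^\dagger\preceq\bP\bS\bP\preceq\kappa\bL^\dagger,\qquad
\E\big[(\bn^\top(\bm x-\bm\mu))^4\big]\le\tau(\bn^\top\bS\bn)^2\quad\text{for all }\bn\perp\one.
\end{equation}
The mean is arbitrary. Semidefinite bounds on second moments were used by Delage and Ye~\cite{delage}; here their center is the unknown graph. If the weighted degrees are at most $d$, then $\bP\preceq2d\bL^\dagger$. Hence the factor analysis model of~\cite{dong,wps} with noise power $\sigma^2$ belongs to $\mathcal M(\bL,1+2d\sigma^2)$. The same is true for correlated Gaussian noise whose covariance has norm at most $\sigma^2$.

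\begin{assumption}\label{asp}
The signals $\bm x^1,\dots,\bm x^n$ are independent draws from a distribution in $\mathcal M(\bL,\kappa)$, where $\bL\in\mathcal L$ is unknown. Every edge $e$ of $\bL$ has $R_{\bL}(e)\le\varrho$. The numbers $\kappa$ and $\varrho\in(0,\infty]$ are known.
\end{assumption}
\noindent The choice $\varrho=\infty$ is always valid. If all edge weights are at least $1$, we can take $\varrho=1$.

The edge set is not identifiable in this model, because any two bounded-degree expanders on $V$ have Laplacians within a constant factor of each other. The appropriate target is the quadratic form.
\begin{definition}[Accuracy]
A Laplacian $\bM$ is \emph{$K$-accurate} for $\bL$ if $K^{-1}\bL\preceq\bM\preceq K\bL$.
\end{definition}
\noindent Equivalently, the out-of-sample risks $\E[\bm x^\top\bM\bm x]$ and $\E[\bm x^\top\bL\bm x]$ agree up to a factor $K$ under every test distribution. All cut weights and all eigenvalues then agree up to the same factor. Since $\mathcal M(\bL,\kappa)$ and $\mathcal M(\kappa\bL,\kappa)$ intersect, no amount of data gives $K<\sqrt\kappa$ in general.

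\subsection{Resistance Width}
The points $\bm z_u=(\bL^\dagger)^{1/2}\bm e_u$ satisfy $\|\bm z_u-\bm z_v\|_2^2=R_{\bL}(u,v)$. For a probability distribution $\pi$ on $V$, let $\bm C_\pi$ be the covariance matrix of $\bm z_u$ when $u\sim\pi$. Then
\begin{equation}\label{eq:cpi}
\tr\bm C_\pi=\frac12\sum_{u,v}\pi_u\pi_vR_{\bL}(u,v),\qquad
\|\bm C_\pi\|=\sup_{\bm f}\frac{\Var_\pi(\bm f)}{\En_{\bL}(\bm f)}.
\end{equation}
\begin{definition}[Resistance width]
For $t\in(0,\infty]$, let $\omega_{\bL}(t)$ be the supremum of $\tr\bm C_\pi/\|\bm C_\pi\|$ over all $\pi$ supported on two or more nodes with pairwise resistances at most $t$. If there is no such $\pi$, let $\omega_{\bL}(t)=1$.
\end{definition}
\noindent The width is nondecreasing in $t$ and lies in $[1,m-1]$. For uniform $\pi$, the ratio is the effective rank of $\bL^\dagger$, which governs covariance estimation in the operator norm~\cite{kl}. Maximizing over $\pi$ is in the spirit of the Poincar\'e profiles of~\cite{hmt}. It is immediate from~\eqref{eq:cpi} that for $\bL,\bM\in\mathcal L$,
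\begin{equation}\label{eq:mono}
\bM\preceq K\bL\ \text{ and }\ R_{\bM}\le aR_{\bL}\quad\Longrightarrow\quad\omega_{\bM}(t)\le aK\,\omega_{\bL}(Kt).
\end{equation}

\begin{proposition}[Width of geometric graphs]\label{prop:geo}
Let $D\ge2$ and let $\bL\in\mathcal L$ have weighted degrees at most $d$. Suppose that the nodes are closed balls of positive radius in $\R^D$, that adjacent balls intersect, and that no point is interior to more than $q$ balls. Then
\[
\omega_{\bL}(t)\le1+C_D\,t\,d\,q^{2/D}m^{1-2/D}.
\]
For the grid $\{1,\dots,\ell\}^D$ with $D\ge3$, we have $\omega_{\bL}(t)=\Theta_D(m^{1-2/D})$ for all $t\ge C_D$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:geo}. By Koebe's circle packing theorem, planar graphs are covered with $D=2$ and $q=1$. Graphs of $k$ nearest neighbors in $\R^D$ are covered with $q=O_D(k)$~\cite{mttv}. For bounded-degree expanders, the uniform distribution shows that $\omega_{\bL}(t)=\Theta(m)$ once $t$ exceeds a constant.

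\subsection{From Local Tests to a Bound on Out-of-Sample Risk}
With $n\ll m$ signals, the covariance cannot be estimated in all directions at once. We now identify a family of directions that suffices.

Let $\bM=\bL(\bm w)\in\mathcal L$. A \emph{bundle} of $\bM$ is a nonempty set $F$ of its edges, all running from a set $A$ to a disjoint set $B$. Draw an edge $(u,v)\in F$, with $u\in A$, with probability proportional to its weight, and put
\[
N_F=w(F),\qquad\bn_F=\E[\bm e_u-\bm e_v],\qquad\bar R_{\bL}(F)=\E[R_{\bL}(u,v)].
\]
Jensen's inequality gives $(\bn_F^\top\bm f)^2\le\En_{\bM}(\bm f)/N_F$, that is,
\begin{equation}\label{eq:own}
\|\bn_F\|^2_{\bM^\dagger}\le1/N_F.
\end{equation}
Thus $\bM\preceq a\bL$ implies $\|\bn_F\|^2_{\bL^\dagger}\le a/N_F$. Data can verify the latter inequality only up to an additive error $\eta\bar R_{\bL}(F)$. The following converse says that the width determines how small $\eta$ must be. Put
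\[
\beta=\frac1{2\ln m},\qquad J=\lceil5/\beta^2\rceil+1,\qquad\Lambda=\frac{64J^2}{\beta}=O(\ln^5m).
\]

\begin{theorem}[Localization]\label{thm:loc}
Let $\bL,\bM\in\mathcal L$, $a\ge1$, and $r\in(0,\infty]$. Suppose that every edge $e$ of $\bM$ has $R_{\bL}(e)\le r$ and that every bundle $F$ of $\bM$ satisfies
\begin{equation}\label{eq:test}
\|\bn_F\|^2_{\bL^\dagger}\le\frac a{N_F}+\eta\bar R_{\bL}(F),\qquad\text{where}\quad0\le\eta\le\frac1{162\Lambda\,\omega_{\bL}(\Lambda r)}.
\end{equation}
Then $\bM\preceq K\bL$ with $K=288a(\log_2m+3)$.
\end{theorem}
The proof uses three classical devices: maximizing a slightly penalized ratio to obtain expansion, as in~\cite{ks}; region growing~\cite{lr}; and Maz'ya's truncation argument~\cite{mazya} (see~\cite{schild} for a related inequality on graphs).
\begin{proof}
Write $\bM=\bL(\bm w)$ and $\omega=\omega_{\bL}(\Lambda r)$. Energies and conductances refer to $\bL$ unless marked otherwise. In Steps 1--3 we show that
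\begin{equation}\label{eq:cut}
w(A_0,B_0)\le8a\cp(A_0,B_0)\quad\text{for all disjoint nonempty }A_0,B_0.
\end{equation}

\emph{Step 1: An extremal pair.} Assume that $w(A_0,B_0)>0$. Among the edges between $A_0$ and $B_0$, retain those of weight at least $w(A_0,B_0)/m^2$, and denote the retained weights by $\bm w'$. There are at most $m^2/4$ such pairs, so $w'(A_0,B_0)\ge\frac34w(A_0,B_0)$. Choose nonempty $A\subseteq A_0$ and $B\subseteq B_0$ to maximize
\[
w'(A,B)^{1-\beta}/\cp(A,B).
\]
Let $F$ be the bundle of retained edges from $A$ to $B$. By monotonicity of $\cp$, we may assume that $F$ touches every node of $A\cup B$. Put $\gamma=\cp(A,B)$. Since $w'(A_0,B_0)\le m^2N_F$ and $m^{2\beta}=\exp(1)<3$, maximality gives
\begin{equation}\label{eq:ratio}
\frac{w(A_0,B_0)}{\cp(A_0,B_0)}\le\frac43\,w'(A_0,B_0)^\beta\,\frac{N_F^{1-\beta}}\gamma\le\frac{4N_F}\gamma.
\end{equation}
Let $\pi$ be the distribution of the endpoint in $A$ of the random edge of $F$. Then $\pi_u\ge m^{-2}$ on $A$. For nonempty $X\subseteq A$, put $\gamma(X)=\cp(X,B)$. Maximality also gives
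\begin{equation}\label{eq:ext}
\gamma(X)\ge\pi(X)^{1-\beta}\gamma\ge\pi(X)\gamma.
\end{equation}

\emph{Step 2: The set $A$ is well connected.} We claim that all disjoint nonempty $X,Y\subseteq A$ satisfy
\begin{equation}\label{eq:link}
\cp(X,Y)\ge\min\{\gamma(X),\gamma(Y)\}/\Lambda.
\end{equation}
Let $\bm g$ attain $\cp(X,Y)$. After exchanging $X$ and $Y$ if necessary, we have $\pi(\bm g>1/2)\le1/2$. The sets
\[
H_j=\{u\in A:g_u>1-j/(2J)\},\qquad j=1,\dots,J,
\]
are increasing, contain $X$, and have mass in $[m^{-2},1/2]$. Since $(1+\beta/4)^{J-1}\ge\exp((J-1)\beta/5)\ge m^2$, some $j<J$ satisfies $\pi(H_{j+1})\le(1+\beta/4)\pi(H_j)$. Put $A_1=H_j$ and $A_2=A\setminus H_{j+1}$. Clipping an affine function of $\bm g$ with slope $4J$ to $[-1,1]$ gives a vector $\bm\phi$ that equals $1$ on $A_1$ and $-1$ on $A_2$, with $\En(\bm\phi)\le16J^2\cp(X,Y)$.

Let $\bm f$ attain $\cp(A,B)$, and let $\psi_u$ be the median of $-f_u,\phi_u,f_u$. Then $\bm\psi$ equals $1$ on $A_1$, $-1$ on $A_2$, and $0$ on $B$. Moreover, $|\psi_u-\psi_v|\le\max\{|f_u-f_v|,|\phi_u-\phi_v|\}$. Its positive and negative parts are admissible for $\gamma(A_1)$ and $\gamma(A_2)$, so
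\[
\gamma(A_1)+\gamma(A_2)\le\En(\bm\psi_+)+\En(\bm\psi_-)\le\En(\bm\psi)\le\gamma+16J^2\cp(X,Y).
\]
Let $p=\pi(A_1)\le1/2$. By~\eqref{eq:ext}, we have $\gamma(A_1)\ge2^\beta p\gamma$ and $\gamma(A_2)\ge(1-(1+\beta/4)p)\gamma$. Therefore
\[
16J^2\cp(X,Y)\ge\gamma(A_1)-(1+\beta/4)p\gamma\ge\big(1-(1+\beta/4)2^{-\beta}\big)\gamma(A_1)\ge\frac\beta4\gamma(X),
\]
which proves~\eqref{eq:link}.

\emph{Step 3: The error term is negligible for $F$.} Each $u\in A$ is joined to $B$ by an edge of $\bM$, so $\gamma(\{u\})\ge1/r$. By~\eqref{eq:link}, all resistances within $A$ are at most $\Lambda r$.

Next, take any vector with $\pi$-median zero, and let $\bm g$ be its positive or negative part. For $j\in\mathbb Z$, let $\bm g^j$ be $\bm g$ clipped to $[2^j,2^{j+1}]$, so that $\sum_j\En(\bm g^j)\le\En(\bm g)$. The sets $X_j=A\cap\{\bm g\ge2^{j+1}\}$ and $Y_j=A\cap\{\bm g\le2^j\}$ satisfy $\pi(X_j)\le1/2\le\pi(Y_j)$. Hence~\eqref{eq:ext} and~\eqref{eq:link} give $4^j\pi(X_j)\le(\Lambda/\gamma)\En(\bm g^j)$, and
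\[
\sum_u\pi_ug_u^2\le\sum_j4^{j+2}\pi(X_j)\le\frac{16\Lambda}\gamma\En(\bm g).
\]
Adding the bounds for the two parts and using~\eqref{eq:cpi}, we obtain $\|\bm C_\pi\|\le16\Lambda/\gamma$. By the definition of the width, $\tr\bm C_\pi\le16\Lambda\omega/\gamma$; this is trivial if $|A|=1$. By symmetry, the same bound holds for the distribution $\pi'$ of the endpoint in $B$.

The minimizer $\bm f$ for $\cp(A,B)$ has $\bn_F^\top\bm f=1$, so $1/\gamma\le\|\bn_F\|^2_{\bL^\dagger}$. For the random edge $(u,v)$ of $F$, we also have $\|\E\bm z_u-\E\bm z_v\|_2=\|\bn_F\|_{\bL^\dagger}$. Minkowski's inequality now yields
\[
\sqrt{\bar R_{\bL}(F)}\le\sqrt{\tr\bm C_\pi}+\|\bn_F\|_{\bL^\dagger}+\sqrt{\tr\bm C_{\pi'}}\le9\sqrt{\Lambda\omega}\,\|\bn_F\|_{\bL^\dagger}.
\]
Thus the error term in~\eqref{eq:test} is at most $\frac12\|\bn_F\|^2_{\bL^\dagger}$, and $1/\gamma\le\|\bn_F\|^2_{\bL^\dagger}\le2a/N_F$. Together with~\eqref{eq:ratio}, this proves~\eqref{eq:cut}.

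\emph{Step 4: From conductances to quadratic forms.} Fix any $\bm f\in\R^m$, put $\Delta_e=|\bm b_e^\top\bm f|$, and let $\bm w^*$ be the weights of $\bL$. Given $h>0$, sort the entries of $\bm f$ and close every gap between consecutive entries that is shorter than $h/m$. Call the result $\bm g$. Then $\Delta_e-h\le|\bm b_e^\top\bm g|\le\Delta_e$, and $\bm b_e^\top\bm g=0$ whenever $\Delta_e<h/m$.

Every pair with $\Delta_e\ge3h$ joins $\{\bm g\ge(i+1)h\}$ to $\{\bm g\le ih\}$ for some $i\in\mathbb Z$. Let $\bm g^i$ be $\bm g$ clipped to $[ih,(i+1)h]$. The increments of the $\bm g^i$ across $e$ are at most $\min\{h,\Delta_e\}$ and sum to $|\bm b_e^\top\bm g|$. By~\eqref{eq:cut},
\[
h^2w(\{e:\Delta_e\ge3h\})\le8a\sum_i\En(\bm g^i)\le8a\sum_{e:\,\Delta_e\ge h/m}w_e^*\Delta_e\min\{h,\Delta_e\}.
\]
Sum over $h\in2^{\mathbb Z}$. The left side sums to at least $\En_{\bM}(\bm f)/36$, and the right side to at most $8a(\log_2m+3)\En_{\bL}(\bm f)$.
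\end{proof}

Applying the theorem twice gives a two-sided bound that involves only the width of the true graph.
\begin{corollary}\label{cor:two}
Let $\bL,\bM\in\mathcal L$, and let $a,r,K$ be as in Theorem~\ref{thm:loc}. Suppose that:
\begin{enumerate}
\item[(i)] $R_{\bM}\le aR_{\bL}$ on all pairs, $R_{\bL}\le r$ on the edges of $\bM$, and $R_{\bM}\le r$ on the edges of $\bL$;
\item[(ii)] $\|\bn_F\|^2_{\bL^\dagger}\le a/N_F+\eta\bar R_{\bL}(F)$ for every bundle of $\bM$, and $\|\bn_F\|^2_{\bM^\dagger}\le a/N_F+\eta\bar R_{\bL}(F)$ for every bundle of $\bL$.
\end{enumerate}
If $1/\eta\ge162aK^2\Lambda\,\omega_{\bL}(K\Lambda r)$, then $\bM$ is $K$-accurate for $\bL$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:loc} gives $\bM\preceq K\bL$. Hence $R_{\bL}\le KR_{\bM}$, and $\omega_{\bM}(\Lambda r)\le aK\omega_{\bL}(K\Lambda r)$ by~\eqref{eq:mono}. The theorem therefore applies with $\bL$ and $\bM$ exchanged and with $K\eta$ in place of $\eta$.
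\end{proof}

\section{Solving the Robust Graph Learning Problem}\label{sec:alg}
Throughout this section, Assumption~\ref{asp} holds, $\delta\in(0,1/2)$, and
\[
\omega^*=\omega_{\bL}(C_0\kappa^2\varrho\ln^6m)
\]
for a sufficiently large constant $C_0$. Neither estimator needs to know $\omega^*$. To remove the mean, we work with $\bm y^j=\bP(\bm x^{2j-1}-\bm x^{2j})/\sqrt2$ for $j\le\lfloor n/2\rfloor$. These vectors are independent and centered, and they satisfy~\eqref{eq:amb} because $(\tau+3)/2\le\tau$. From now on, $\bS$ denotes their covariance.

\subsection{An Estimator with Nearly Linear Dependence on the Width}
Let $k=\lfloor cn/\ln(m/\delta)\rfloor$ for a small constant $c$. Call $\bn\perp\one$ \emph{sparse} if it has at most $2k$ nonzero entries. Let $\widehat q(\bn)$ be the largest $z$ such that at least a fraction $1/(8\tau)$ of the numbers $(\bn^\top\bm y^j)^2$ are at least $z$. Define $\mathcal C_1$ as the set of $\bM\in\mathcal L$ whose edges satisfy $R_{\bM}\le\varrho$ and for which
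\begin{equation}\label{eq:c1}
\frac{\widehat q(\bn)}{16\tau\kappa}\le\|\bn\|^2_{\bM^\dagger}\le2\widehat q(\bn)\quad\text{for all sparse }\bn.
\end{equation}

\begin{theorem}[Sample complexity upper bound]\label{thm:stat}
If $n\ge C\kappa^5\omega^*\ln^7m\,\ln(m/\delta)$, then with probability at least $1-\delta$, the set $\mathcal C_1$ contains $\bL$ and each of its elements is $(C\kappa\ln m)$-accurate for $\bL$.
\end{theorem}
\begin{proof}
We first use the small-ball method~\cite{km}. Let $\bn\ne\bm0$ be sparse and put $v=\bn^\top\bS\bn$. The Paley--Zygmund and Markov inequalities give
\[
\Pr\big((\bn^\top\bm y)^2\ge v/2\big)\ge\frac1{4\tau},\qquad\Pr\big((\bn^\top\bm y)^2\ge16\tau v\big)\le\frac1{16\tau}.
\]
Each set $\{\bm y:(\bn^\top\bm y)^2\ge z\}$ is a union of two halfspaces in at most $2k$ coordinates. These sets cut $N$ points in at most $m^{2k}(N+1)^{4k+2}$ ways, and the class stops growing at $k=m$. Its VC dimension is therefore $O(k\ln m)$. By the VC inequality~\cite[Section 8.3]{vershynin} and the bounded differences inequality, with probability at least $1-\delta$ all their empirical frequencies are within $C\sqrt{(k\ln m+\ln(1/\delta))/n}<1/(16\tau)$ of their probabilities. On this event, $v/2\le\widehat q(\bn)\le16\tau v$ for all sparse $\bn$, so $\bL\in\mathcal C_1$.

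Let $\bM\in\mathcal C_1$ and $a=32\tau\kappa$. By~\eqref{eq:c1}, the quantities $\|\bn\|^2_{\bM^\dagger}$ and $\|\bn\|^2_{\bL^\dagger}$ are within a factor $a$ of each other for sparse $\bn$. This gives condition (i) of Corollary~\ref{cor:two} with $r=a\varrho$.

For condition (ii) we use Maurey's sampling argument. Given a bundle $F$ of $\bM$, let $\widetilde\bn$ be the average of $\bm e_u-\bm e_v$ over $k$ independent random edges of $F$. This vector is sparse and has mean $\bn_F$. By Jensen's inequality and~\eqref{eq:own},
\[
\|\bn_F\|^2_{\bL^\dagger}\le\E\|\widetilde\bn\|^2_{\bL^\dagger}\le a\,\E\|\widetilde\bn\|^2_{\bM^\dagger}\le\frac a{N_F}+\frac{a\bar R_{\bM}(F)}k\le\frac a{N_F}+\frac{a^2}k\bar R_{\bL}(F).
\]
The same argument applies to bundles of $\bL$, so (ii) holds with $\eta=a^2/k$. The corollary then requires $k\ge C\kappa^5\omega^*\ln^7m$, which holds by assumption.
\end{proof}

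\subsection{An SDP Formulation and Its Analysis}
Membership in $\mathcal C_1$ involves exponentially many supports. We now replace it by constraints on the second moments of pairs of increments, much as sparsity is relaxed in the SDP for sparse PCA~\cite{daspremont}.

Let $\bm\Xi$ be the matrix whose columns are the $\bm b_e$ over all pairs $e$, and let $\bG=\bm\Xi^\top\bS\bm\Xi$. Estimate $\Gamma_{ee'}$ by the median $\widehat\Gamma_{ee'}$ of $\lceil C\ln(m/\delta)\rceil$ block means of the products $(\bm b_e^\top\bm y^j)(\bm b_{e'}^\top\bm y^j)$. By~\eqref{eq:amb}, each product has variance at most $\tau\Gamma_{ee}\Gamma_{e'e'}$. The median-of-means bound~\cite{lm} and a union bound show that with probability at least $1-\delta$,
\begin{equation}\label{eq:mom}
|\widehat\Gamma_{ee'}-\Gamma_{ee'}|\le\frac\epsilon2\sqrt{\Gamma_{ee}\Gamma_{e'e'}}\quad\text{for all }e,e',\qquad\text{where }\epsilon=C\sqrt{\frac{\ln(m/\delta)}n}.
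\end{equation}
Put $s_e=\widehat\Gamma_{ee}^{1/2}$ and $\bm W=\operatorname{Diag}(\bm w)$. Let $\mathcal C_2$ be the set of Laplacians $\bL(\bm w)$ for which some symmetric matrix $\bm G$ and some matrix $\bm Z$ satisfy
\begin{subequations}\label{eq:sdp}
\begin{gather}
\bm w\ge\bm0,\qquad w_e=0\ \text{ whenever }s_e^2>2\kappa\varrho,\label{eq:sa}\\
|G_{ee'}-\widehat\Gamma_{ee'}|\le\epsilon s_es_{e'},\qquad|Z_{ee'}-\widehat\Gamma_{ee'}w_{e'}|\le\epsilon s_es_{e'}w_{e'}\quad\text{for all }e,e',\label{eq:sb}\\
\begin{bmatrix}\bm G&\bm\Xi^\top\\ \bm\Xi&\bL(\bm w)\end{bmatrix}\succeq\bm0,\qquad
\begin{bmatrix}\kappa\bm G&\bm Z\\ \bm Z^\top&\bm W\end{bmatrix}\succeq\bm0.\label{eq:sc}
\end{gather}
\end{subequations}
This is an SDP feasibility problem with $O(m^4)$ variables. The first matrix inequality expresses $\bL^\dagger\preceq\bS$. The opposite constraint $\bS\preceq\kappa\bL^\dagger$ is not jointly convex. The second matrix inequality relaxes it, with $\bm Z$ standing for the product $\bG\bm W$.

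\begin{theorem}[Accuracy of the SDP]\label{thm:sdp}
If $n\ge C\kappa^8(\omega^*)^2\ln^{14}m\,\ln(m/\delta)$, then with probability at least $1-\delta$, the set $\mathcal C_2$ contains $\bL$ and each of its elements is $(C\kappa\ln m)$-accurate for $\bL$.
\end{theorem}
\begin{proof}
We have $\epsilon\le1$. On the event~\eqref{eq:mom}, it follows that $\Gamma_{ee}/2\le s_e^2\le2\Gamma_{ee}$, and hence
\begin{equation}\label{eq:se}
|\widehat\Gamma_{ee'}-\Gamma_{ee'}|\le\epsilon s_es_{e'},\qquad R_{\bL}(e)/2\le s_e^2\le2\kappa R_{\bL}(e).
\end{equation}
Take the true weights together with $\bm G=\bG$ and $\bm Z=\bG\bm W$. Then~\eqref{eq:sa} and~\eqref{eq:sb} follow from~\eqref{eq:se}. By Schur complements, \eqref{eq:sc} follows from $\bL^\dagger\preceq\bS$ and $\bS\bL\bS\preceq\kappa\bS$. Thus $\bL\in\mathcal C_2$.

Now let $(\bm w,\bm G,\bm Z)$ be any feasible point and put $\bM=\bL(\bm w)$. By the first matrix inequality, $\bM\bm f=\bm0$ implies $\bm\Xi^\top\bm f=\bm0$. So $\bM\in\mathcal L$, and $\bm\Xi^\top\bM^\dagger\bm\Xi\preceq\bm G$. In particular, $R_{\bM}(e)\le2s_e^2\le4\kappa R_{\bL}(e)$. Together with~\eqref{eq:sa} and~\eqref{eq:se}, this gives condition (i) of Corollary~\ref{cor:two} with $a=4\kappa$ and $r=4\kappa\varrho$.

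For a bundle $F$ of either graph, write $\bn_F=\bm\Xi\bm p$, where $|p_e|$ is the probability of the edge $e$ in $F$. Put $v=\bm p^\top\bG\bm p=\bn_F^\top\bS\bn_F$ and $\xi=4\epsilon\kappa\bar R_{\bL}(F)$. By Jensen's inequality and~\eqref{eq:se}, we have $2\epsilon(\sum_e|p_e|s_e)^2\le\xi$. Hence $\bm p^\top\bm G\bm p\le v+\xi$. If $F$ is a bundle of $\bL$, then~\eqref{eq:amb} and~\eqref{eq:own} give
\[
\|\bn_F\|^2_{\bM^\dagger}\le\bm p^\top\bm G\bm p\le\kappa/N_F+\xi.
\]
If $F$ is a bundle of $\bM$, let $\bm\sigma=\operatorname{sign}(\bm p)$, so that $\bm W\bm\sigma=N_F\bm p$ and $\bm\sigma^\top\bm W\bm\sigma=N_F$. By~\eqref{eq:sb}, \eqref{eq:se}, and the second matrix inequality,
\[
N_F(v-\xi)\le\bm p^\top\bm Z\bm\sigma\le\sqrt{\kappa(\bm p^\top\bm G\bm p)(\bm\sigma^\top\bm W\bm\sigma)}\le\sqrt{\kappa(v+\xi)N_F}.
\]
When $v\ge3\xi$, this forces $v\le3\kappa/N_F$. In either case, $\|\bn_F\|^2_{\bL^\dagger}\le v\le3\kappa/N_F+3\xi$. Condition (ii) thus holds with $\eta=12\epsilon\kappa$. The corollary requires $1/\epsilon\ge C\kappa^4\omega^*\ln^7m$, which holds by assumption.
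\end{proof}

For an unweighted planar graph of bounded degree and constant $\kappa$, Proposition~\ref{prop:geo} gives $\omega^*=O(\ln^6m)$. The SDP then succeeds with polylogarithmically many signals. It is not told that the graph is planar, and its output need not be planar.

\section{Lower Bounds}\label{sec:lower}
For $d\ge3$, let $\mathcal L_d\subseteq\mathcal L$ consist of the graphs with edge weights at least $1$ and weighted degrees at most $d$. For $\bL\in\mathcal L_d$, define the neighborhood
\[
\mathcal U(\bL,\kappa)=\{\bL'\in\mathcal L_{2d}:\ \bL'\preceq\kappa\bL,\ R_{\bL'}\le\kappa R_{\bL}\}.
\]
Its members have the same resistances as $\bL$ up to a factor $\kappa$, and their widths are controlled by~\eqref{eq:mono}. We say that an estimator \emph{succeeds near $\bL$ with accuracy $K$} if, for every $\bL'\in\mathcal U(\bL,\kappa)$ and every distribution in $\mathcal M(\bL',\kappa)$, its output is $K$-accurate for $\bL'$ with probability at least $2/3$.

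\subsection{Hiding a Bottleneck}
For $S\subseteq V$, let $\mathcal V_S(\bm f)=\min_{\alpha\in\R}\sum_{u\in S}(f_u-\alpha)^2$. Call $S$ \emph{$t$-white} if $\mathcal V_S(\bm f)\le t\,\En_{\bL}(\bm f)$ for all $\bm f$. On such a set, zero-sum combinations of a signal with covariance $\bL^\dagger$ vary no more than those of white noise of power $t$. Subsets of $t$-white sets are $t$-white.

\begin{proposition}\label{prop:white}
For every $\bL\in\mathcal L$ and $t<\infty$, there is a $4t$-white set with at least $\omega_{\bL}(t)/3$ nodes.
\end{proposition}

Fix a neighbor $u^+$ of each node $u$. Call $S$ \emph{separated} if the pairs $\{u,u^+\}$ with $u\in S$ are disjoint. A separated white set can be almost cut off from the graph, and within the ambiguity set this shows up only as a rank-one change of the covariance.

\begin{proposition}\label{prop:hide}
There are constants $C_1,C_2$ with the following property. Let $\bL\in\mathcal L_d$, $t\ge1$, and $\kappa\ge C_2dt$. Let $S$ be a separated $t$-white set of size $s\ge\theta\ge1$. Put
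\[
\bS_0=\bL^\dagger+t\bP,\qquad\bS_S=\bS_0+\frac{t\theta}s\bP\one_S\one_S^\top\bP.
\]
Then $\mathcal N(\bm0,C_1\bS_0)\in\mathcal M(\bL,\kappa)$, and there is an $\bL_S\in\mathcal U(\bL,\kappa)$ such that:
\begin{enumerate}
\item[(a)] $\mathcal N(\bm0,C_1\bS)\in\mathcal M(\bL_S,\kappa)$ whenever $\frac13\bS_S\preceq\bS\preceq3\bS_S$;
\item[(b)] if $\theta\ge3K^2$, then no Laplacian is $K$-accurate for both $\bL$ and $\bL_S$.
\end{enumerate}
\end{proposition}
\noindent The two propositions are proved in Appendices~\ref{app:white} and~\ref{app:hide}.

\subsection{Statistical Lower Bound}
\begin{theorem}[Lower bound at every bounded-degree graph]\label{thm:lower}
Let $\bL\in\mathcal L_d$, $\kappa\ge Cd$, and $K\ge1$. If an estimator that uses $n\ge1$ signals succeeds near $\bL$ with accuracy $K$, even for Gaussian distributions only, then
\[
n\ge\frac{c\,\omega_{\bL}(c\kappa/d)}{dK^6}.
\]
\end{theorem}
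\begin{proof}
Put $t=\kappa/(C_2d)\ge1$ and $\theta=\lceil3K^2\rceil$. Proposition~\ref{prop:white} gives a $t$-white set of size at least $\omega_{\bL}(t/4)/3$. If $v\ne u$ and $\{v,v^+\}$ meets $\{u,u^+\}$, then $v$ is a neighbor of $u$ or of $u^+$. There are at most $2d-1$ such $v$. Greedy selection thus gives a separated $t$-white set of size at least $\omega_{\bL}(t/4)/(6d)$.

Suppose that the claimed bound fails. If $c$ is small enough, this set contains $s\ge400\theta^2n$ disjoint blocks of size $\theta$. Let $U$ be their union, and form $S$ by picking one node from each block, uniformly and independently. Put $\bm\zeta=\one_S-\one_U/\theta$. Since $\|\one_U/\theta\|_2^2=s/\theta$, the matrix
\[
\bS'_S=\bS_0+\frac{t\theta}s\bP\bm\zeta\bm\zeta^\top\bP
\]
lies between $\frac13\bS_S$ and $3\bS_S$. We claim that $n$ draws from $\mathcal N(\bm0,C_1\bS_0)$ are within total variation distance $1/5$ of the mixture over $S$ of $n$ draws from $\mathcal N(\bm0,C_1\bS'_S)$.

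Both samples arise by applying the map $\bm y\mapsto\sqrt{C_1}(\bm x_0+\sqrt t\,\bP\bm y)$, with independent copies of $\bm x_0\sim\mathcal N(\bm0,\bL^\dagger)$, to the columns of a matrix. In the first case this is a standard Gaussian matrix $\bm Y\in\R^{m\times n}$. In the second it is $\bm Y+\rho\sqrt{\theta/s}\,\bm\zeta\bm a^\top$, where $\rho^2\sim\chi_n^2$ and $\bm a$ is uniform on the unit sphere of $\R^n$. We compare the two matrices by the second moment method (cf.~\cite{perry}).

We have $\rho^2\le10n$ with probability at least $9/10$. Fix such a $\rho$, and let $\bm\zeta',\bm a'$ be independent copies of $\bm\zeta,\bm a$. The chi-square divergence satisfies
\[
1+\chi^2=\E\exp\Big(\frac{\theta\rho^2}s\langle\bm\zeta,\bm\zeta'\rangle\langle\bm a,\bm a'\rangle\Big)
\le\E\exp\Big(\frac{50\theta^2n}{s^2}\langle\bm\zeta,\bm\zeta'\rangle^2\Big)
\le\Big(1-\frac{25\theta^2n}s\Big)^{-1/2}\le1.04.
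\]
The first inequality uses $\E\exp(\lambda\langle\bm a,\bm a'\rangle)\le\exp(\lambda^2/(2n))$. The second holds because $\langle\bm\zeta,\bm\zeta'\rangle$ is a sum of $s$ independent centered Bernoulli variables, and so is sub-Gaussian with variance proxy $s/4$. The conditional total variation distance is thus at most $1/10$, which proves the claim.

Under $\mathcal N(\bm0,C_1\bS_0)$, the output is $K$-accurate for $\bL$ with probability at least $2/3$. Hence, for some $S$, it is $K$-accurate for $\bL$ with probability more than $1/3$ under $\mathcal N(\bm0,C_1\bS'_S)$. By Proposition~\ref{prop:hide}, the estimator then fails at $\bL_S$.
\end{proof}

Combining the upper and lower bounds gives the main result.
\begin{corollary}[Local minimax sample complexity]\label{cor:main}
Let $\bL\in\mathcal L_d$ and $\kappa\ge Cd$. Let $n^*(\bL)$ be the least $n\ge1$ for which some estimator succeeds near $\bL$ with the accuracy $C\kappa\ln m$ of Theorem~\ref{thm:stat}. Then
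\[
\frac{c\,\omega_{\bL}(c\kappa/d)}{d\kappa^6\ln^6m}\le n^*(\bL)\le C\kappa^7\,\omega_{\bL}(C\kappa^3\ln^6m)\ln^8m.
\]
For fixed $d$ and a sufficiently large constant $\kappa$, it follows that $n^*(\bL)$ is polylogarithmic in $m$ for planar graphs, $\widetilde\Theta(m^{1-2/D})$ for grids of fixed dimension $D\ge3$, and $\widetilde\Theta(m)$ for expanders.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:stat} with $\varrho=1$ and $\delta=1/3$, and use~\eqref{eq:mono} to bound the widths on $\mathcal U(\bL,\kappa)$. The examples follow from Proposition~\ref{prop:geo} and the remarks after it.
\end{proof}

\subsection{Computational Lower Bound}
In the sparse PCA detection problem with parameters $(m,s,\theta)$, one must distinguish $n$ draws from $\mathcal N(\bm0,\bm I)$ from $n$ draws from $\mathcal N(\bm0,\bm I+\frac\theta s\one_S\one_S^\top)$, where $S$ is a uniformly random $s$-subset of $V$.

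\begin{theorem}[Reduction from sparse PCA]\label{thm:hard}
Let $\bL$ be the Laplacian of the $s\times s\times s$ grid, so that $m=s^3$ and $\omega_{\bL}(\infty)=\Theta(s)$. Let $s,\kappa\ge C$, $K\ge1$, and $\theta=3K^2\le s$. Any estimator that succeeds near $\bL$ with accuracy $K$ from $n$ signals yields, with polynomial overhead, a test for sparse PCA with parameters $(m,s,\theta)$. The test uses $n$ samples and is correct with probability at least $0.65$ under each hypothesis.
\end{theorem}
\begin{proof}
Appendix~\ref{app:geo} shows that $(\bL^\dagger)_{uu}\le C$ and $\|\bL^\dagger\|_F^2\le Cs^4$. Hence
\[
\E\sum_{u,v\in S,\,u\ne v}(\bL^\dagger)_{uv}^2\le(s/m)^2\|\bL^\dagger\|_F^2\le C.
\]
By Markov's inequality, there is a constant $t\ge1$ such that the principal submatrix of $\bL^\dagger$ on $S$ has norm at most $t$ with probability at least $0.995$. This makes $S$ a $t$-white set. Also, $S$ is separated with probability $1-O(s^2/m)\ge0.995$.

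Transform each sample $\bm y$ into $\sqrt{C_1}(\bm x_0+\sqrt t\,\bP\bm y)$ as before. The resulting covariance is $C_1\bS_0$ or $C_1\bS_S$. Run the estimator, and declare that there is no spike exactly when its output is $K$-accurate for the known matrix $\bL$. By Proposition~\ref{prop:hide}, the answer is correct with probability at least $0.99\cdot\frac23$ under each hypothesis.
\end{proof}

For $m=s^3$ and $\theta=m^{o(1)}$, the usual conjecture for sparse PCA is that polynomial-time tests need $n\ge s^{2-o(1)}$; see~\cite{br,dkwb} for evidence in closely related settings. The low-degree evidence is easy to check for the prior used here. By~\cite{bkw}, the squared norm of the part of the likelihood ratio of degree at most $\ell$ is
\[
\sum_{0\le j\le\ell/2}\binom{n/2+j-1}j\E\Big(\frac{\theta|S\cap S'|}s\Big)^{2j}\le\sum_{j\ge0}\Big(\frac{3\ell(n+\ell)\theta^2}{s^2}\Big)^j,
\]
where $S'$ is an independent copy of $S$. The inequality holds because the factorial moments of $|S\cap S'|$ are at most $1$, so that $\E|S\cap S'|^{2j}\le(2j)^{2j}$. The sum is $1+o(1)$ whenever $\ell(n+\ell)\theta^2=o(s^2)$.

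Under the conjecture, therefore, efficient learning near the three-dimensional grid takes $m^{2/3-o(1)}$ signals. The SDP attains this exponent, while $\widetilde O(m^{1/3})$ signals suffice without a limit on computation.

\section{Conclusion}\label{sec:conc}
We have shown that the resistance width governs the number of smooth signals needed to learn a graph whose signal covariance is known only up to a constant factor. Robustness costs only logarithmic factors on bounded-degree planar graphs, and it costs a polynomial factor on grids of dimension three or more and on expanders. Several points remain open. We do not know whether the factor $\ln m$ in the accuracy can be removed. The two sides of Corollary~\ref{cor:main} use different radii, which matters for graphs whose width jumps between them. The lower bound depends on the degree, although the upper bounds do not. Finally, the program~\eqref{eq:sdp} is large and the logarithmic factors are generous, so a practical version remains to be developed and tested.

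\appendix
\subsection{Proof of Proposition~\ref{prop:white}}\label{app:white}
We use the following theorem of Marcus, Spielman, and Srivastava~\cite[Theorem 1.4]{mss}. If $\bm v_i$ are independent, finitely supported random vectors with $\sum_i\E\bm v_i\bm v_i^\top=\bm I$ and $\E\|\bm v_i\|_2^2\le1$, then $\|\sum_i\bm v_i\bm v_i^\top\|\le4$ with positive probability. The equality may be weakened to $\preceq$ by adding deterministic vectors of norm at most $1$.

Singletons are white, so it suffices to treat an admissible $\pi$ with $k=\tr\bm C_\pi/\|\bm C_\pi\|>3$. Put $\bm a_u=\bm z_u-\sum_v\pi_v\bm z_v$. Then $\|\bm a_u\|_2^2\le t$ on the support of $\pi$. The numbers $p_u=\pi_u\|\bm a_u\|_2^2/\tr\bm C_\pi$ sum to $1$. For $p_u>0$, let $\widehat{\bm a}_u=\bm a_u/\|\bm a_u\|_2$. We have
\[
\sum_up_u\widehat{\bm a}_u\widehat{\bm a}_u^\top=\bm C_\pi/\tr\bm C_\pi\preceq\bm I/k,
\]
and in particular $p_u\le1/k$. Greedily form disjoint groups of $p$-mass in $[1/k,2/k)$ until less than $1/k$ remains. There are more than $(k-1)/2\ge k/3$ groups. Pick one node from each group independently, with probability proportional to $p_u$, and call the resulting set $S$. Then $\E\sum_{u\in S}\widehat{\bm a}_u\widehat{\bm a}_u^\top\preceq\bm I$. Hence some outcome has $\|\sum_{u\in S}\bm a_u\bm a_u^\top\|\le4t$. Since $f_u-\sum_v\pi_vf_v=\bm a_u^\top\bL^{1/2}\bm f$, this set is $4t$-white.

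\subsection{Proof of Proposition~\ref{prop:geo}}\label{app:geo}
The volume argument follows~\cite{mttv,st}. All resistances between distinct nodes are at least $1/d$, so we may assume that $1/d\le t<\infty$. We may also assume that $q\le m$. By Proposition~\ref{prop:white}, it suffices to bound the size $s$ of a $4t$-white set $S$. Let $N_D$ be such that every ball of radius $2\rho$ in $\R^D$ is covered by $N_D$ balls of radius $\rho/2$. If $s\le2N_Dq$, we are done, because $q\le q^{2/D}m^{1-2/D}$.

Otherwise, take a smallest closed ball $B(\bm o,\rho)$ that contains the centers of at least $s/(2N_D)$ nodes of $S$. At most $q$ centers coincide, so $\rho>0$. By minimality, $B(\bm o,2\rho)$ contains the centers of fewer than $s/2$ nodes of $S$. Let $\varphi(\bm y)$ be $2-\|\bm y-\bm o\|_2/\rho$ clipped to $[0,1]$, and let $f_u$ be its value at the center of $u$. Then $\mathcal V_S(\bm f)\ge s/(8N_D)$.

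Let $\rho_u$ be the radius of the ball $u$, and let $\alpha_u$ be the oscillation of $\varphi$ on it. We have $\alpha_u\le2\min\{\rho_u,\rho\}/\rho$. If $\alpha_u>0$, then the ball $u$ meets $B(\bm o,2\rho)$, so its intersection with $B(\bm o,4\rho)$ contains a ball of radius $\min\{\rho_u,\rho\}$. Comparing volumes gives $\sum_u\alpha_u^D\le8^Dq$. Adjacent nodes satisfy $|f_u-f_v|\le\alpha_u+\alpha_v$. By H\"older's inequality,
\[
\frac s{8N_D}\le4t\,\En_{\bL}(\bm f)\le8td\sum_u\alpha_u^2\le512\,t\,d\,q^{2/D}m^{1-2/D}.
\]
This proves the first assertion.

The grid has eigenvalues $\sum_i4\sin^2(\pi j_i/(2\ell))\in[4\|\bm j\|_2^2/\ell^2,\,4D]$, indexed by $\bm j\in\{0,\dots,\ell-1\}^D$. Its orthonormal cosine eigenvectors have squared entries at most $2^D/m$. For $D\ge3$, summation over $\bm j\ne\bm0$ gives $(\bL^\dagger)_{uu}\le C_D$. For $D=3$, it also gives $\|\bL^\dagger\|_F^2\le C\ell^4$. All resistances are thus $O_D(1)$, so $\omega_{\bL}(t)$ is constant for $t\ge C_D$. The first assertion, with balls of radius $1/2$, bounds it from above. The uniform distribution bounds it from below by $\tr\bL^\dagger/\|\bL^\dagger\|\ge(m-1)/(D\ell^2)$.

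\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}
We build $\bL_S$ in three steps. First, contract each $u\in S$ into $u^+$, which gives a connected graph on $V\setminus S$. Second, place on $S$ an unweighted graph of maximum degree at most $3$ whose quadratic form is at least $c\,\mathcal V_S$. Such expanders exist in every size: take a cubic expander~\cite{hlw}, with one edge subdivided when $s$ is odd, or a path when $s$ is small. Third, choose $S_0\subseteq S$ of size $\lceil s/\theta\rceil\le2s/\theta$, and add a unit edge $\{u,u^+\}$ for each $u\in S_0$. Then $\bL_S\in\mathcal L_{2d}$. We have $\En_{\bL}(\one_S)\ge s$ and $\En_{\bL_S}(\one_S)\le2s/\theta$, which proves (b).

For $\bm f\in\R^m$, let $\widetilde{\bm f}$ be obtained by replacing $f_u$ with $f_{u^+}$ for each $u\in S$. The contracted graph contributes exactly $\En_{\bL}(\widetilde{\bm f})$ to $\En_{\bL_S}(\bm f)$. The dual of a sum of quadratic forms is the infimal convolution of their duals, so
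\begin{equation}\label{eq:inf}
\bm f^\top\bS_S^\dagger\bm f=\min\Big\{\En_{\bL}(\bm g)+\frac{\|\bm h\|_2^2}t+\frac{\alpha^2s}{t\theta}:\ \bm f=\bm g+\bm h+\alpha\one_S\Big\}.
\end{equation}

For any $\bm g$, we have $\|\bm g-\widetilde{\bm g}\|_2^2\le\En_{\bL}(\bm g)$. Since $\|\bL\|\le2d$, it follows that $\En_{\bL}(\widetilde{\bm g})\le(2+4d)\En_{\bL}(\bm g)$. The expander contributes at most $6\mathcal V_S(\bm g)\le6t\En_{\bL}(\bm g)$, and the added unit edges contribute at most $\En_{\bL}(\bm g)$. Hence
\begin{equation}\label{eq:up}
\bL_S\preceq Cdt\,\bL.
\end{equation}
Also, $\En_{\bL_S}(\bm h)\le4d\|\bm h\|_2^2$ and $\En_{\bL_S}(\alpha\one_S)\le2\alpha^2s/\theta$. Applying these three bounds to a minimizer in~\eqref{eq:inf} gives $\bL_S\preceq Cdt\,\bS_S^\dagger$.

Conversely, given $\bm f$, take $\bm g=\widetilde{\bm f}$. Let $\alpha$ be the mean of $\bm f-\bm g$ over $S$, and put $\bm h=\bm f-\bm g-\alpha\one_S$. Then $\En_{\bL}(\bm g)\le\En_{\bL_S}(\bm f)$. Expansion and whiteness give
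\begin{gather*}
\|\bm h\|_2^2=\mathcal V_S(\bm f-\bm g)\le2\mathcal V_S(\bm f)+2\mathcal V_S(\bm g)\le Ct\,\En_{\bL_S}(\bm f),\\
\frac{\alpha^2s}\theta\le\alpha^2|S_0|\le2\sum_{u\in S_0}(f_u-f_{u^+})^2+2\|\bm h\|_2^2\le Ct\,\En_{\bL_S}(\bm f).
\end{gather*}
By~\eqref{eq:inf}, we get $\bS_S^\dagger\preceq C\bL_S$. Altogether,
\[
c\,\bL_S^\dagger\preceq\bS_S\preceq Cdt\,\bL_S^\dagger,\qquad\bL^\dagger\preceq\bS_0\preceq(1+2dt)\bL^\dagger.
\]
Gaussian distributions satisfy the fourth-moment condition. Choosing first $C_1$ and then $C_2$ large therefore proves (a) and the assertion about $\bS_0$. Finally, since $\theta\le s$ and $R_{\bL}(e)\ge1/d$,
\[
R_{\bL_S}(e)\le C\,\bm b_e^\top\bS_S\bm b_e\le C(R_{\bL}(e)+3t)\le Cdt\,R_{\bL}(e).
\]
Together with~\eqref{eq:up}, this shows that $\bL_S\in\mathcal U(\bL,\kappa)$ when $C_2$ is large.

\end{document}
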